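# LIMIT OF THE SQUARE-ROOT HESSIAN ESTIMATE IN THREE-MEASUREMENT SPSA WITH BERNOULLI PERTURBATIONS ON GENERIC QUADRATIC LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider the second-order simultaneous perturbation stochastic approximation (SPSA) algorithm of Spall (1995), which fits a triangular square root of the Hessian to one noisy second difference per iteration. With Bernoulli ±1 perturbations, these differences reveal only the trace and the off-diagonal entries of the Hessian. This paper determines what the algorithm puts on the diagonal.

The main result covers quadratic losses with almost any positive definite Hessian, a diagonal start, and i.i.d. noise with a density and all moments. The gains are of order $k^{-\alpha}$ and the perturbation sizes of order $k^{-\gamma}$, where $4\gamma<\alpha\le1$ and $2\alpha-2\gamma>1$. The conclusions hold almost surely on the event that the square root stays bounded, whose probability tends to one as the starting index grows.

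If $2\alpha-4\gamma>1$, the Hessian estimate has a random nonsingular limit and the parameter estimate converges. If $2\alpha-4\gamma\le1$, the noise drives the Hessian estimate to the unique solution of an explicit semidefinite program. In every dimension above two, this solution is singular on an open set of Hessians that comes arbitrarily close to the identity. There the parameter estimates are unbounded when $2\alpha-4\gamma<1$, which includes the customary SPSA exponents. Under further stability and gain conditions, the same limit is obtained for smooth strongly convex losses.

## 1 INTRODUCTION

Stochastic Newton-Raphson methods that use only function measurements must learn a Hessian from very little data per iteration. The algorithm of Spall (1995) uses three measurements of a loss $L(\theta)$, $\theta\in\mathbb R^p$. They give a noisy value of $\Delta^TH\Delta$, where $H$ is the Hessian and $\Delta$ is a random perturbation. An upper triangular matrix $S$ is then adjusted so that $\Delta^TS^TS\Delta$ moves toward this value.

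For the standard Bernoulli perturbation,
$$\Delta^TH\Delta=\operatorname{tr}H+2\sum_{i<j}H_{ij}\Delta_i\Delta_j .$$
Thus $p-1$ degrees of freedom on the diagonal are never observed. The true square root is not an isolated equilibrium, so the asymptotic stability condition C.4 of Spall (1995) cannot hold for this perturbation. The recursion nevertheless produces a diagonal, and the Newton step inverts the resulting matrix. We ask which diagonal it produces, and whether the optimization survives.

For generic quadratic losses and bounded square-root iterates, the answer depends on the series $\sum\bar a_k^2/c_k^4$, where $\bar a_k$ is the gain for $S$ and $c_k$ is the perturbation size. The proof in Spall (1995) needs this series to converge. In that case we show that the limiting diagonal is random and almost surely wrong, but the minimizer of $L$ is still found.

The series diverges for the exponents $0.602$ and $0.101$ recommended for SPSA in Spall (1998). In that case the measurement noise itself chooses the diagonal. The limit is a matrix $H^\circ$ that depends only on $H$. It can be singular even when $H$ is nearly the identity, and with these exponents the parameter estimates are then unbounded. Section 2 states and proves the results, and Section 3 computes $H^\circ$ in examples.

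It is useful to set this against earlier work. Later second-order methods avoid the missing diagonal, and our negative result does not apply to them. Spall (2000) uses four measurements and two perturbations. Prashanth et al. (2017) keep three measurements but use uniform or asymmetric Bernoulli perturbations.

In machine learning, noise in regression targets is known to push stochastic gradient descent toward minimizers with a small Hessian trace (Blanc et al. 2020; Damian, Ma, and Lee 2021). Li, Wang, and Arora (2022), building on Katzenberger (1991), identify the limiting flow, and we use their change of variables and drift formula. Global minimization of that trace is known for diagonal models (Li, Wang, and Arora 2022) and for certain two-layer networks (Gatmiry et al. 2024). Those results concern small constant gains over finite horizons. Here we obtain the almost sure limit of one infinite run and the exact gain threshold at which selection begins. We also show that, for a triangular factor, the selection problem is a semidefinite program.

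The proof must rule out saddle points on two time scales. The usual avoidance theorems (Pemantle 1990; Mertikopoulos et al. 2020) need noise in the unstable directions, whereas a zero row of $S$ receives no noise. We instead combine absolute continuity, in the spirit of Lee et al. (2016), with a coupling of two runs, in the spirit of Jin et al. (2017).

## 2 THE APPROACH

### 2.1 Recursions and Results

Let $p\ge2$. Let $\theta^*$ minimize $L$, and let $H\succ0$ be the Hessian there. Iteration $k$ takes the measurements
$$y_k^{(\pm)}=L(\theta_k\pm c_k\Delta_k)+\epsilon_k^{(\pm)},\qquad y_k^{(0)}=L(\theta_k)+\epsilon_k^{(0)}.$$
With $H_k=S_k^TS_k$, the recursions are
$$\theta_{k+1}=\theta_k-a_k\,\frac{y_k^{(+)}-y_k^{(-)}}{2c_k}\,H_k^{-1}\Delta_k, \tag{1a}$$
$$S_{k+1}=S_k-2\bar a_k\left[|S_k\Delta_k|^2-\frac{y_k^{(+)}+y_k^{(-)}-2y_k^{(0)}}{c_k^2}\right]\operatorname{up}(S_k\Delta_k\Delta_k^T). \tag{1b}$$
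Here $\operatorname{up}$ retains the upper triangle, and $|\cdot|$ is the Euclidean (Frobenius) norm. The second difference carries the sign required by Equation (4) of Spall (1995).

We regard row $i$ of an upper triangular $S$ as a vector $s_i\in V_i=\operatorname{span}(e_i,\dots,e_p)$, and set $V_{p+1}=\{0\}$. Put $\rho(S,\Delta)=|S\Delta|^2-\Delta^TH\Delta$. The fitting loss behind (1b) is
$$F(S)=\tfrac12E\rho^2=\tfrac12|\phi(S)-h|^2 .$$
The vector $\phi(S)\in\mathbb R^N$, $N=1+p(p-1)/2$, lists the trace of $S^TS$ and twice its entries above the diagonal. The vector $h$ is the same list for $H$. Let
$$\mathcal M=\{S:\phi(S)=h\},\qquad J=D\phi,\qquad R(S)=\sum_i(p-i)|s_i|^2 .$$

Now consider the semidefinite program
$$\text{minimize}\quad\sum_{i=1}^p(p-i)\operatorname{tr}Z_i \tag{2}$$
over matrices $Z_i\succeq0$ with range in $V_i$, subject to $\sum Z_i$ having the same trace and off-diagonal entries as $H$. Lemma 1 shows that the solution is unique. We write $H^\circ=\sum Z_i$ for its sum.

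The conditions are as follows.

**A.1** For $k\ge k_0\ge1$, $a_k=ak^{-\alpha}$, $\bar a_k=\bar ak^{-\alpha}$, and $c_k=ck^{-\gamma}$. All constants are positive, $4\gamma<\alpha\le1$, and $2\alpha-2\gamma>1$.

**A.2** The $\Delta_k$ are i.i.d. and uniform on $\{\pm1\}^p$. The noise triples are i.i.d. and independent of the perturbations. They have mean zero, a joint density, and finite moments of all orders.

**A.3** The starting values are fixed, and $S_{k_0}$ is diagonal and nonsingular.

***Proposition 1.*** *Let A.1–A.3 hold. Let $L$ be quadratic, with $H$ outside a Lebesgue null set that depends only on $p$. Put $\mathcal B=\{\sup_k|S_k|<\infty\}$. Then every $S_k$ is a.s. nonsingular, $P(\mathcal B)\to1$ as $k_0\to\infty$, and the following hold.*

*(i) Suppose $2\alpha-4\gamma>1$. Then, a.s. on $\mathcal B$, $\theta_k\to\theta^*$ and $H_k$ converges to a positive definite matrix $H_\infty$ with the trace and off-diagonal entries of $H$. For every fixed matrix $X$, including $X=H$, we have $P(\mathcal B\cap\{H_\infty=X\})=0$.*

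*(ii) Suppose $2\alpha-4\gamma\le1$. Then $H_k\to H^\circ$ a.s. on $\mathcal B$. If $H^\circ$ is nonsingular, then also $\theta_k\to\theta^*$ a.s. on $\mathcal B$.*

*(iii) Suppose $2\alpha-4\gamma<1$ and $H^\circ$ is singular. Then there is $c'>0$ such that, a.s. on $\mathcal B$,*
$$|H_k^{-1}|\ge\exp(c'k^{1-2\alpha+4\gamma})\ \text{ for all large }k,\qquad \limsup_k|\theta_k|=\infty .$$

The second result allows nonquadratic losses and has no exceptional set. It uses the boundedness required in condition C.3 of Spall (1995).

***Proposition 2.*** *Let A.1–A.3 hold, with $2\alpha-4\gamma\le1$ and $\alpha<8\gamma$. Let $L$ be strongly convex and $C^4$. Then $H_k\to H^\circ$ a.s. on the event that $\theta_k$, $S_k$, and $S_k^{-1}$ are all bounded. In particular, this event has probability zero if $H^\circ$ is singular.*

### 2.2 The Two Minimization Problems

For $\lambda\in\mathbb R^N$, let $\Lambda$ be the symmetric matrix with constant diagonal such that $\lambda\cdot\phi(S)=\operatorname{tr}(\Lambda S^TS)$. Let $\Lambda_i$ be its trailing block, acting on $V_i$, and put $M_i=\Lambda_i+(p-i)I$.

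***Lemma 1.*** *Let $H\succ0$.*

*(a) Program (2) has a unique solution. It has the form $Z_i=s_is_i^T$, where each $s_i\in V_i$ is zero or has a nonzero $i$th entry. Hence the minimizers of $R$ on $\mathcal M$ are the matrices with rows $\pm s_i$.*

*(b) Suppose $S\in\mathcal M$ and $\lambda$ satisfy $M_is_i=0$ for all $i$, and $M_i\succeq0$ whenever $s_i=0$. Then $S$ minimizes $R$ on $\mathcal M$, and $S^TS=H^\circ$.*

*Proof.* For feasible $Z_i$ and any $\lambda$,
$$\sum(p-i)\operatorname{tr}Z_i+\operatorname{tr}(\Lambda H)=\sum\operatorname{tr}(M_iZ_i). \tag{3}$$
The program is strictly feasible: take each $Z_i$, $i\ge2$, to be a small multiple of the identity on $V_i$, and let $Z_1=H-\sum_{i\ge2}Z_i$. Its feasible set is compact. By semidefinite duality, there is a $\lambda$ such that all $M_i\succeq0$ and $M_iZ_i=0$ at every solution.

On $V_{i+1}$, the form $M_i$ equals $M_{i+1}+I\succ0$. Thus $\ker M_i$ is trivial or is spanned by a vector $v_i$ whose $i$th entry is 1. This gives the stated form of $Z_i$.

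For uniqueness, we show that
$$\sum x_iv_iv_i^T\ \text{ is diagonal with trace zero only if all }x_i=0. \tag{4}$$
Let $i$ be the first index with $x_i\ne0$. Row $i$ of the sum is $x_iv_i^T$, so $v_i=e_i$ and $\Lambda_{ii}=-(p-i)$. But $\Lambda_{ii}=\Lambda_{pp}=M_p\ge0$. Hence $i=p$, and the trace is $x_p\ne0$, a contradiction.

For (b), we prove $M_i\succeq0$ by downward induction. Only the case $s_i\ne0$ needs attention. The form $M_i$ is positive definite on $V_{i+1}$ and $M_is_i=0$. Hence $V_i=\mathbb Rs_i\oplus V_{i+1}$ and $M_i\succeq0$. Equation (3) now shows that $Z_i=s_is_i^T$ is optimal. Q.E.D.

The next lemma adapts two ideas from the analysis of unstructured factors: perturbing a zero row (Burer and Monteiro 2003) and counting dimensions (Boumal, Voroninski, and Bandeira 2016). We use the standard facts on stratification and fiber dimension of semialgebraic sets (Bochnak, Coste, and Roy 1998).

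***Lemma 2.*** *For almost every $H\succ0$, the following hold.*

*(a) $J$ is onto at every point of $\mathcal M$, so $\mathcal M$ is a compact manifold of dimension $p-1$. The singular matrices in $\mathcal M$ form a finite union of submanifolds of lower dimension.*

*(b) For each of $F$ and $R|_{\mathcal M}$, the critical set is compact and has finitely many components. The Hessian has constant rank on each component. It has a negative eigenvalue at every critical point that is not a global minimizer.*

*(c) The Hessian of $R|_{\mathcal M}$ is positive definite at its minimizers.*

*Proof.* The map $H\mapsto h$ is linear and onto, so it suffices to discard null sets of $h$. Part (a) follows from Sard's theorem, applied to $\phi$ and to its restrictions to strata of $\{\det S=0\}$. The critical set of $F$ is compact because $\langle\nabla F,S\rangle=2(\phi-h)\cdot\phi$ and $|\phi|\ge|S|^2$.

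We treat $F$ as the case $\tau=0$ and $R|_{\mathcal M}$ as the case $\tau=1$. Let $B_\lambda$ be the constant Hessian of $\lambda\cdot\phi+\tau R$. It acts on row $i$ as $2(\Lambda_i+\tau(p-i)I)$. Let $K_\lambda=\ker B_\lambda$. The critical point equations are
$$B_\lambda S=0,\qquad \phi(S)-(1-\tau)\lambda=h. \tag{5}$$
Their linearization is the symmetric operator
$$\mathcal L=\begin{pmatrix}B_\lambda&J^T\\ J&-(1-\tau)I\end{pmatrix}.$$

*The kernel.* Stratify $\mathcal I=\{(S,\lambda):B_\lambda S=0\}$, and take $h$ to be a regular value of $\phi(S)-(1-\tau)\lambda$ on every stratum. At a solution of (5), the range of $\mathcal L$ then contains $\{0\}\times\mathbb R^N$. By symmetry, every $(U,\dot\lambda)\in\ker\mathcal L$ has $\dot\lambda=0$. Hence $\lambda$ is constant along smooth curves of solutions, and therefore on each of the finitely many components.

For both values of $\tau$, the kernel of the Hessian consists of the first coordinates of $\ker\mathcal L$. So
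$$\ker(\text{Hessian})=K_\lambda\cap\ker J(S). \tag{6}$$

*Constant rank.* Let $\mathcal Z$ be the image of $\mathcal I$ under $(S,\lambda)\mapsto(\lambda,\phi(S))$. Tangent vectors to a stratum satisfy $B_\lambda U+J^T\dot\lambda=0$. Any two at the same point therefore satisfy $\dot\lambda\cdot JU'=\dot\lambda'\cdot JU$. Their images span an isotropic subspace for the standard symplectic form on $\mathbb R^{2N}$, so $\dim\mathcal Z\le N$.

The fiber of $\mathcal Z$ over $\lambda$ is $\phi(K_\lambda)$. Its dimension is the maximal rank of $J(S)|_{K_\lambda}$ over $S\in K_\lambda$. The points $S$ of smaller rank map into a subset of this fiber of smaller dimension. The union of these subsets over $\lambda$ thus has dimension at most $N-1$.

Since $h$ is a linear function of $(\lambda,\phi(S))$, for almost every $h$ the rank is maximal at all solutions of (5). By (6), the Hessian has constant rank on each component.

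At a minimizer of $R$, the multiplier $\lambda$ is unique by (a), so it is the one in the proof of Lemma 1. By (4), $J$ is injective on $K_\lambda$ at the matrix whose rows are the $v_i$ (and zero where $\ker M_i$ is trivial). By maximality it is injective on $K_\lambda$ at the minimizer too. This proves (c).

*Negative curvature.* If $s_i=0$, every $U$ supported in row $i$ has $JU=0$. A positive semidefinite Hessian then forces $\Lambda_i+\tau(p-i)I\succeq0$. For $\tau=1$, Lemma 1(b) completes the proof.

For $\tau=0$, suppose the Hessian is positive semidefinite at a critical point $S$. By constant rank, it is so throughout the component. Suppose $\Lambda\not\succeq0$, and let $i$ be the largest index with $\Lambda_i\not\succeq0$. Since $\Lambda_is_i=0$, we must have $s_i\in V_{i+1}$.

Whenever $s_i\in V_j$ with $i<j\le p$, rotating rows $i$ and $j$ preserves both triangularity and $S^TS$. The initial velocity of the rotation is a null direction of the Hessian, so it lies in $K_\lambda$ by (6). As $K_\lambda$ is a direct sum over rows, the whole rotation stays in $K_\lambda$, and hence in the component. A suitable angle moves $s_i$ into $V_{j+1}$. Repeating this, we reach $s_i=0$, which forces $\Lambda_i\succeq0$, a contradiction.

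Therefore $\Lambda\succeq0$. Since $\lambda\cdot\phi(S)=0$, we get $2F(S)=|\lambda|^2=-\operatorname{tr}(\Lambda H)\le0$. Q.E.D.

### 2.3 Comparing Two Runs

Let $\sigma^2$ be the variance of $\epsilon_k^{(+)}+\epsilon_k^{(-)}-2\epsilon_k^{(0)}$, and write this sum as $\sigma\xi_k$. Put
$$\beta_k=\sigma\bar a_k/c_k^2,\qquad \kappa=\alpha/2-2\gamma>0 .$$
Then $\beta_k^2$ is a constant multiple of $\bar a_kk^{-2\kappa}$, and $\sum\beta_k^2=\infty$ exactly when $2\alpha-4\gamma\le1$. For quadratic $L$, recursion (1b) is the Markov chain
$$S_{k+1}=S_k+\big(\beta_k\xi_k-\bar a_k\rho(S_k,\Delta_k)\big)\nabla\rho(S_k,\Delta_k). \tag{7}$$
Two runs of (7) are *coupled* if they use the same $\Delta_k$ and $\xi_k$. Below, $E_k$ is expectation given the past, and $C$ denotes a constant.

***Lemma 3.*** *In (7), every $S_k$ is a.s. nonsingular.*

*Moreover, let $\mathcal E_n$ be increasing events, with $\mathcal E_n$ a condition on $(S_k)_{k\ge n}$ and $P(\bigcup\mathcal E_n)>0$. For all large $n$ there is a matrix $S$ with the following property. There are matrices $S'\ne S$ arbitrarily near $S$, with $S'-S$ arbitrarily near any prescribed direction, such that the coupled runs from $S$ and $S'$ at time $n$ both satisfy $\mathcal E_n$ with probability above $0.8$.*

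*Proof.* Let $\Delta^{(i)}$ be the projection of $\Delta$ on $V_i$. A step of (7) has the form
$$s_i\leftarrow s_i-u\,(s_i\cdot\Delta)\Delta^{(i)},\qquad u=2(\bar a_k\rho-\beta_k\xi_k). \tag{8}$$
Given the perturbations, the successive values of $u$ have a joint density, and $S_k$ is a polynomial in them. Its determinant is nonzero when all $u=0$, so it is a.s. nonzero.

Almost surely the perturbations eventually contain a stretch in which each sign vector in turn is repeated $p$ times. Set $u=0$ outside this stretch. The $p$ steps with a given $\Delta$ multiply the component of $s_i$ along $\Delta^{(i)}$ by
$$q_i(\Delta)=\prod_{j=1}^p\big(1-(p-i+1)u_j\big).$$
By polynomial interpolation, the attainable vectors $(q_1,\dots,q_p)$ have nonempty interior.

The final matrix is a polynomial in all the $q_i(\Delta)$. At $q\equiv1$, its partial derivatives in row $i$ are nonzero multiples of the $\Delta^{(i)}$, by A.3, and these span $V_i$. So this polynomial map is a submersion almost everywhere. It follows that the polynomial map from the $u$'s to $S_k$ has an image with nonempty interior, and it too is a submersion almost everywhere. The singular part of the law of $S_k$ therefore has mass tending to zero.

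Let $A_n$ be the set of starting points at time $n$ from which $\mathcal E_n$ has probability above $0.9$. Lévy's zero-one law gives $\liminf P(S_n\in A_n)>0$. Thus $A_n$ has positive Lebesgue measure for large $n$. Take $S\in A_n$ to be a density point and choose $S'\in A_n$. Q.E.D.

***Lemma 4.*** *Let $f$ be a smooth, compactly supported vector field with flow $\psi_t$. Let $0<\delta'<\delta$, and let $0<\chi_k\le Ck^{-\delta}$ be deterministic. Suppose an adapted sequence satisfies*
$$x_{k+1}=x_k+\chi_kf(x_k)+\eta_k$$
*for $n\le k<\zeta$, where $\zeta$ is a stopping time and*
$$|E_k\eta_k|\le C\chi_kk^{-\delta},\qquad (E_k|\eta_k|^j)^{1/j}\le C_j\chi_k^{1/2}k^{-\delta}\quad\text{for all }j\ge2. \tag{9}$$
*Then, with probability tending to one as $n\to\infty$, uniformly in the start,*
$$|x_m-\psi_t(x_k)|\le k^{-\delta'} \tag{10}$$
*for all $n\le k\le m\le\zeta$ with $t=\chi_k+\dots+\chi_{m-1}\le2$.*

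*Let $x_k'$ be a second such sequence, and put $d_k=x_k'-x_k$. Suppose $\eta_k'-\eta_k$ satisfies (9) with the right sides multiplied by $|d_k|$. Then, in the same sense,*
$$|d_m-(\psi_t(x_k')-\psi_t(x_k))|\le k^{-\delta'}|d_k|. \tag{11}$$

*Proof.* Fix $\delta''\in(\delta',\delta)$. By the Burkholder and Doob inequalities, the largest partial sum of the stopped $\eta_i$ over the window starting at $k$ has $L^j$ norm $O(k^{-\delta})$ for every $j$. Markov's inequality and a union bound over $k\ge n$ give, with probability $1-o(1)$,
$$\Big|\sum_{i=k}^{m-1}\eta_i\Big|\le k^{-\delta''} \tag{12}$$
on all windows. The Euler error of the flow is $O(\sum\chi_i^2)=O(k^{-\delta})$. Gronwall's inequality yields (10).

Let $D_i=\max_{k\le l\le i}|d_l|$. Bound (12) holds in the same way for $(\eta_i'-\eta_i)/D_i$, with $0/0=0$. Since $D_i$ is nondecreasing, summation by parts bounds the partial sums of $\eta_i'-\eta_i$ by $2k^{-\delta''}D_m$. Gronwall's inequality then gives $D_m\le C|d_k|$.

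Finally, any $G$ with bounded first and second derivatives satisfies
$$|G(x')-G(x)-G(z')+G(z)|\le C|x'-x-z'+z|+C(|x-z|+|x'-z'|)\,|z'-z|. \tag{13}$$
Apply this with $G=f$ and with $z,z'$ on the two flow lines. The two Euler errors differ by $O(k^{-\delta}|d_k|)$. A further use of Gronwall's inequality gives (11). Q.E.D.

If the hypotheses hold from some random time onward, applying the lemma for each $n$ shows that its conclusions a.s. hold from some random time onward. When $\sum\chi_k=\infty$, we divide late times into consecutive *blocks* $[k,m]$ with $1\le t\le2$.

We also use the limit set theorem of Benaïm (1999, Theorem 5.7 and Proposition 6.4). If $\sum\chi_k=\infty$, a precompact sequence that eventually satisfies (10) for a smooth gradient flow has a connected limit set consisting of critical points.

***Lemma 5.*** *Let $\sum\chi_k=\infty$. Let $\mathcal C$ be a compact set of zeros of $f$ on which $Df$ is symmetric, has constant rank, and has a positive eigenvalue. Let $Q(z)$ project on the positive eigenspaces of $Df(z)$, and let $z_k\in\mathcal C$ be nearest to $x_k$.*

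*For sufficiently small $\omega'$ and large $n$, there are no two sequences that satisfy (10) and (11), remain within $\omega'$ of $\mathcal C$ for all $k\ge n$, and start with*
$$0<|d_n|\le\omega',\qquad |Q(z_n)d_n|\ge|d_n|/\sqrt2 .$$

*Proof.* By constant rank, $Q$ is uniformly continuous and the positive eigenvalues are at least some $\mu>0$. Fix a small $\omega\ge\omega'$. On a block with $|d_k|\le\omega$,
$$d_m=e^{tDf(z_k)}d_k+O(\omega+k^{-\delta'})|d_k|,\qquad |z_m-z_k|=O(\omega+k^{-\delta'}).$$
The exponential stretches the range of $Q(z_k)$ by at least $e^\mu$ and does not stretch its orthogonal complement. So the inequality $|Qd|\ge|d|/\sqrt2$ passes from $k$ to $m$, and $|Qd|$ grows by a factor of at least $e^{\mu/2}$.

At the end of some block we thus have $\omega<|d|\le C\omega$. There
$$|f(x')-f(x)|\ge(\mu/\sqrt2-C\omega)|d|\ge\mu\omega/2 .$$
But $|f(x)|+|f(x')|\le C\omega'$, which is a contradiction when $\omega'$ is small relative to $\omega$. Q.E.D.

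### 2.4 Proof of Proposition 1

Take $H$ as in Lemma 2. Functions and vector fields are cut off smoothly outside the compact regions in which they are used.

*Step 1: the run approaches $\mathcal M$.* Until exit from any fixed ball, (7) satisfies both parts of Lemma 4 with $f=-\nabla F$, $\chi_k=\bar a_k$, and exponent $\kappa$.

Choose a level $K$ above $F(S_{k_0})$ and all critical values of $F$. For $1\le t\le2$, the flow maps the compact set $\{F\le K\}$ into its interior. For large $k_0$, (10) therefore keeps $F\le K$ at block ends and $F\le K+1$ in between. Hence $P(\mathcal B)\to1$.

On $\mathcal B$, the limit set of $S_k$ a.s. lies in one component $\mathcal C$ of the critical set of $F$. Suppose that a component with $F>0$ occurs with positive probability. Let $\mathcal E_n$ be the event that $S_k$ stays within $\omega'$ of $\mathcal C$ for all $k\ge n$. Apply Lemma 3 with a direction in the range of $Q$. By Lemma 4, with positive probability the resulting coupled runs contradict Lemma 5. Thus $S_k$ approaches $\mathcal M$ a.s. on $\mathcal B$.

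*Step 2: motion normal to $\mathcal M$.* Let $\psi_t$ be the flow of $-\nabla F$. On $\mathcal M$, the matrix $\nabla^2F=J^TJ$ is at least $\mu I$ in the normal directions, for some $\mu\in(0,1]$. In this situation the map $\pi=\lim_{t\to\infty}\psi_t$ is smooth near $\mathcal M$, and on $\mathcal M$ its derivative is the orthogonal projection on the tangent space (Falconer 1983; Li, Wang, and Arora 2022).

Put $\nu(S)=S-\pi(S)$, $x_k=\pi(S_k)$, and $\nu_k=\nu(S_k)$. A bound on $\nu_k$ will include the requirement that $S_k$ lie in a fixed small neighborhood of $\mathcal M$.

If a smooth $G$ vanishes on $\mathcal M$, then $G(S)=\int_0^1DG(\pi(S)+s\nu)\nu\,ds$. Consequently,
$$|G(S)|\le C_1|\nu|,\qquad |G(S')-G(S)|\le C_1|\nu'-\nu|+C|\nu|\,|S'-S|, \tag{14}$$
where $C_1$ bounds the operator norm of $DG$ on the two segments. For $G=\nu\circ\psi_t$, this norm is at most $e^{-\mu t}$ on $\mathcal M$.

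Since $\alpha\le1$, the ratio $m/k$ is bounded on blocks. Fix $\delta>0$ such that $3\delta<\kappa$ and $(m/k)^{3\delta}\le e^{\mu/2}$ on late blocks. By (10) and (14),
$$|\nu_m|\le(e^{-\mu t}+o(1))|\nu_k|+Ck^{-3\delta}. \tag{15}$$
Hence $\nu_k=O(k^{-3\delta})$. In particular, a.s. on $\mathcal B$,
$$|\nu_k|\le k^{-2\delta} \tag{16}$$
for all large $k$.

Next take two coupled runs that satisfy (16) for $k\ge n$, and that satisfy (10) and (11) for $-\nabla F$ with exponent $3\delta$. Put
$$r_k=|\nu_k'-\nu_k|\,/\,|x_k'-x_k| .$$
Apply (13) to $\pi$ and $\nu$, and use $\pi\circ\psi_t=\pi$ and (14). When $r_k\le1$, this gives
$$x_m'-x_m=x_k'-x_k+O(k^{-3\delta})|x_k'-x_k|,\qquad r_m\le(e^{-\mu t}+o(1))r_k+Ck^{-2\delta}.$$
For large $n$, the bound $r_k\le k^{-\delta}$ therefore passes from one block end to the next, and
$$r_n\le n^{-\delta}\quad\text{implies}\quad r_k\le2k^{-\delta}\ \text{ for all }k\ge n. \tag{17}$$

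*Step 3: motion along $\mathcal M$.* Write the increment in (7) as $\beta_kw$, where $w=(\xi_k-\sigma^{-1}c_k^2\rho)\nabla\rho$. Taylor's formula with integral remainder gives
$$\pi(S+\beta_kw)-\pi(S)=\beta_kT_1+\beta_k^2T_2+\beta_k^3T_3,$$
where $T_1=D\pi\,w$ and $T_2=\frac12D^2\pi[w,w]$. As functions of $S$, all three terms have $C^2$ norms at most $C(1+|\xi_k|)^5$.

The identity $D\pi\,\nabla F=0$ gives $ET_1=0$. Also $T_1=0$ on $\mathcal M$, because $\rho$ vanishes there and so $\nabla\rho$ is normal.

Differentiate $D\pi\,\nabla F=0$ twice in a direction $U$ at a point of $\mathcal M$:
$$2D^2\pi[U,\nabla^2F\,U]+D\pi\,\nabla^3F[U,U]=0 .$$
Sum over an orthonormal basis and use $\nabla^2F=E\nabla\rho\nabla\rho^T$. This gives $ET_2=-\frac14D\pi\,\nabla(\operatorname{tr}\nabla^2F)$ on $\mathcal M$. There we also have
$$\operatorname{tr}\nabla^2F=E|\nabla\rho|^2=4\sum_i(p-i+1)|s_i|^2=4R+4\operatorname{tr}H . \tag{18}$$
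Thus $ET_2=-\operatorname{grad}R$ on $\mathcal M$, where $\operatorname{grad}$ is the gradient along $\mathcal M$.

Set $f=-(\operatorname{grad}R)\circ\pi$ and write $x_{k+1}=x_k+\beta_k^2f(x_k)+\eta_k$. Applying (14) to $T_1$ and $ET_2-f$ gives
$$|E_k\eta_k|\le C\beta_k^2(|\nu_k|+\beta_k),\qquad (E_k|\eta_k|^j)^{1/j}\le C_j\beta_k(|\nu_k|+\beta_k).$$
For coupled runs, $\eta_k'-\eta_k$ satisfies the same bounds with the last factor replaced by
$$|\nu_k'-\nu_k|+(|\nu_k|+\beta_k)|S_k'-S_k| .$$
So Lemma 4 applies to $x_k$, with $\chi_k=\beta_k^2$ and exponent $\delta$, as long as (16) holds. Its second part applies as long as both runs satisfy (16) and $r_k\le2k^{-\delta}$.

If $v$ is a unit tangent vector at $\pi(S)$, then $D\nu(S)v=O(|\nu(S)|)$. Using such a direction in Lemma 3 gives $r_n\le n^{-\delta}$, so (17) applies. We obtain the following statement.

**(Coupling)** Let $\mathcal E_n$ be as in Lemma 3 and include (16) for all $k\ge n$. For large $n$ there are coupled runs that, with positive probability, both satisfy $\mathcal E_n$ and have projections obeying (10) and (11) for $f$ at all $k\ge n$. The difference $x_n'-x_n$ is nonzero and arbitrarily small. Its direction is within $o(1)$ of any prescribed tangent direction at $x_n$.

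*Step 4: the limit when $\sum\beta_k^2=\infty$.* The limit set of $x_k$ lies in one component $\mathcal C$ of the critical set of $R|_{\mathcal M}$. On $\mathcal C$, $Df$ is minus the Hessian of $R|_{\mathcal M}$, extended by zero on the normal space.

Suppose that a component of nonminimizers occurs with positive probability. Let $\mathcal E_n$ require (16) and $\operatorname{dist}(x_k,\mathcal C)\le\omega'$ for all $k\ge n$. Apply (Coupling), prescribing the tangential projection at $x_n$ of a vector in the range of $Q(z_n)$. For small $\omega'$ this contradicts Lemma 5.

Hence $S_k$ converges to one of the finitely many minimizers $S^\circ$ of $R$ on $\mathcal M$. By Lemma 1, $H_k\to H^\circ$.

*Step 5: the limit when $\sum\beta_k^2<\infty$.* For large $k$, one window now covers the whole future, and its length tends to zero. By (10), $x_k$ is Cauchy. So $S_k$ has a limit $S_\infty\in\mathcal M$.

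Let $\Sigma\subset\mathcal M$ be a submanifold of lower dimension. For $z\in\Sigma$, choose a unit vector $v$ tangent to $\mathcal M$ and normal to $\Sigma$ at $z$. Choose an open ball $O$ about $z$ so small that

- every chord $d$ of $\Sigma\cap O$ has $|v\cdot d|\le|d|/2$, and
- the tangential projection of $v$ has length at least $0.9$ throughout $\mathcal M\cap O$.

Countably many such balls cover $\Sigma$.

Suppose $S_\infty\in\Sigma\cap O$ with positive probability. Let $\mathcal E_n$ require this, together with (16) and $x_k\in O$ for $k\ge n$. Apply (Coupling) with the tangential projection of $v$. Letting $m\to\infty$ in (11) gives
$$S_\infty'-S_\infty=d_n+o(|d_n|),$$
where the relative error tends to zero as $n\to\infty$. For large $n$, this vector cannot be a chord of $\Sigma\cap O$.

Hence $S_\infty$ a.s. avoids $\Sigma$. By Lemma 2(a), $S_\infty$ is a.s. nonsingular. A positive definite $X$ has only finitely many triangular square roots, so $H_\infty\ne X$ a.s.

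*Step 6: convergence of $\theta_k$.* Let $g_k=\nabla L(\theta_k)$ and $W_k=L(\theta_k)-L(\theta^*)$. From (1a),
$$E_kW_{k+1}\le W_k-a_kg_k^TH_k^{-1}g_k+Ca_k^2|H_k^{-1}|^2(W_k+c_k^{-2}).$$
By A.1, $\sum a_k^2/c_k^2<\infty$. On the event that $H_k$ has a nonsingular limit, the almost supermartingale theorem of Robbins and Siegmund (1971) shows that $W_k$ converges and $\sum a_kW_k<\infty$. Thus $W_k\to0$. This completes (i) and (ii).

*Step 7: divergence of $\theta_k$.* If $H^\circ$ is singular, Lemma 1(a) shows that some row $i$ of $S^\circ$ is zero. Let $S_k'$ be $S_k$ with that row negated. This is a coupled run with the same limit, and $\pi$ commutes with the sign change.

Along the flow of $-\nabla F$ we have $\dot s_i=-2\Lambda_is_i$, where $\lambda=\phi-h$ and $\int_0^\infty|\lambda|\,dt\le C|\nu|$. So row $i$ of $\nu$ has norm at most $C|\nu||s_i|$, which gives $r_k\le C|\nu_k|$. Therefore (11) eventually holds for the projections.

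The difference $x_k'-x_k$ is asymptotically tangent to $\mathcal M$ at $S^\circ$. By Lemma 2(c), it contracts by a fixed factor on every late block. Writing $s_{i,k}$ for row $i$ of $S_k$, we conclude that, for some $c''>0$ and all large $k$,
$$|H_k^{-1}|\ge|s_{i,k}|^{-2}\ge\exp\Big(c''\sum_{j<k}\beta_j^2\Big).$$
This is the first claim of (iii).

The mean of $|H_k^{-1}\Delta|^2$ over sign vectors is $|H_k^{-1}|^2$, so some sign vector attains at least that value. Since $\epsilon_k^{(+)}-\epsilon_k^{(-)}$ has a density, there is $b>0$ such that it falls in any given interval of length $4b$ with probability at most $1/2$. With conditional probability at least $2^{-p-1}$, therefore,
$$|\theta_{k+1}-\theta_k|\ge b\,a_k|H_k^{-1}|/c_k .$$
By the conditional Borel-Cantelli lemma, this happens infinitely often. The right side tends to infinity, which proves (iii). Q.E.D.

### 2.5 Proof of Proposition 2

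By stopping, we may work on the event that $|\theta_k|$, $|S_k|$, and $|S_k^{-1}|$ never exceed a fixed constant. The assumptions force $\alpha<1$, so $m/k\to1$ on blocks for $a_k$ and $\bar a_k$.

Write (1a) as $\theta_{k+1}=\theta_k-a_kH_k^{-1}\nabla L(\theta_k)+\eta_k$. Taylor expansion gives $|E_k\eta_k|\le Ca_kc_k^2$, and all conditional $L^j$ norms of $\eta_k$ are $O(a_k/c_k)$. Thus (9) holds with exponent $\min(2\gamma,\alpha/2-\gamma)$. This exceeds $\kappa$ because $\alpha<8\gamma$.

By (12) and Gronwall's inequality, on each late block the iterates stay within $O(k^{-\kappa_1})$ of the error-free recursion with the same matrices, for some $\kappa_1>\kappa$. That recursion reduces $\sqrt{L-L(\theta^*)}$ by a fixed factor per block. This function is locally Lipschitz and comparable to $|\theta-\theta^*|$. Hence, for some $\kappa_2>\kappa$, we eventually have
$$|\theta_k-\theta^*|+c_k^2\le k^{-\kappa_2}.$$

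Recursion (1b) is therefore (7) plus a term $\bar a_kb_k\nabla\rho$ with $|b_k|\le Ck^{-\kappa_2}$. Lemma 4 still applies with $f=-\nabla F$, so all limit points of $S_k$ are nonsingular critical points of $F$.

At a nonsingular $S$, the map $U\mapsto S^TU+U^TS$ is a bijection from upper triangular to symmetric matrices, so $J$ is onto. The limit points thus lie in a compact subset of the smooth part of $\mathcal M$, and $\pi$ is defined and smooth near that subset. Since $m/k\to1$, the argument for (15) gives $\nu_k=O(k^{-\kappa_0})$ for every $\kappa_0<\kappa$.

Because $D\pi\,\nabla\rho$ vanishes on $\mathcal M$, the additional term changes $x_{k+1}$ by at most
$$C\bar a_kk^{-\kappa_2}\big(|\nu_k|+\beta_k(1+|\xi_k|)\big)\le C\beta_k^2\,k^{2\kappa-\kappa_2-\kappa_0}(1+|\xi_k|).$$
The exponent is negative when $\kappa_0$ is near $\kappa$. So the one-run estimate of Step 3 remains valid, and all limit points are critical for $R|_{\mathcal M}$. They have no zero rows, so Lemma 1(b) gives $H_k\to H^\circ$. Q.E.D.

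*Remark 1.* The event $\mathcal B$ in Proposition 1 can be removed by resetting $S_k$ to its initial value whenever $|S_k|$ exceeds a sufficiently large constant. By Step 1, a run begun at time $n$ is reset with probability $o(1)$. There are then a.s. finitely many resets, and the conclusions hold with probability one.

*Remark 2.* The selection comes from the triangular form. For an unrestricted square factor, the quantity in (18) would be $4p\operatorname{tr}H$, which is constant on the set of exact fits. A triangular factor has rows of different lengths, and the noise moves weight toward the shorter rows.

*Remark 3.* A change of perturbation removes the failure. Let the components of $\Delta_k$ be i.i.d. and symmetric, with finitely many nonzero values that are not all of one modulus. Use the componentwise reciprocal of $\Delta_k$ as the last factor in (1a). Then $E(\Delta^TA\Delta)^2$ is a positive definite form in the symmetric matrix $A$, and we let $\phi$ list $S^TS$ in orthonormal coordinates for it. The proof of Lemma 2(b) for $F$ is unchanged, and Lemma 3 holds using multiples of sign vectors. For quadratic $L$ and almost every $H$, Steps 1 and 6 give $H_k\to H$ and $\theta_k\to\theta^*$ a.s. on $\mathcal B$, for all gains in A.1.

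## 3 SMALL-SCALE EXAMPLES

For $p=2$ the mechanism is visible in an exact identity. By (8), each step multiplies $(S_{11}^2-S_{12}^2)/S_{22}^2$ by
$$\frac{1-2u}{(1-u)^2}=1-\frac{u^2}{(1-u)^2}.$$
When the steps $u_k$ tend to zero and $\sum u_k^2=\infty$, the ratio is driven to zero, whatever their signs. This agrees with $H^\circ_{11}=|H_{12}|$, a special case of the next result.

***Proposition 3.*** *(a) Let $H\succ0$ be tridiagonal, with all $H_{i,i+1}\ne0$. Then*
$$H^\circ_{ii}=|H_{i-1,i}|+|H_{i,i+1}|\quad\text{for }i<p,$$
*where $H_{0,1}=0$, and $H^\circ_{pp}$ takes the rest of the trace. For all Hessians in a neighborhood of $H$, the matrix $H^\circ$ is nonsingular.*

*(b) Let $p\ge3$, $v=(0,\dots,0,5,4,3)^T$, and $H=I+\varepsilon vv^T$ with any $\varepsilon>0$. Then*
$$H^\circ=\varepsilon vv^T+p\,e_pe_p^T .$$
*For all Hessians in a neighborhood of $H$, the matrix $H^\circ$ is singular.*

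*Proof.* We first note a continuity property. Optimal multipliers for (2) satisfy $M_1\succeq0$ and, by (3), $\operatorname{tr}(\Lambda H)\le0$. They are therefore locally bounded as $H\succ0$ varies. Limits of optimal pairs $(Z,\Lambda)$ are optimal, since feasibility and complementarity pass to the limit. By uniqueness, $H^\circ$ is continuous in $H$.

In (a), induction on the rows shows that every $S\in\mathcal M$ is bidiagonal, with $S_{ii}S_{i,i+1}=H_{i,i+1}$. Thus $|s_i|^2\ge2|H_{i,i+1}|$, with equality when $S_{ii}^2=|H_{i,i+1}|$. Equality for all $i<p$ leaves
$$S_{pp}^2=\operatorname{tr}H-2\sum_{i<p}|H_{i,i+1}| .$$
This is positive, because it equals $\Delta^TH\Delta$ for a suitable sign vector. The formula and nonsingularity follow, and continuity gives the neighborhood.

In (b), take $Z_{p-2}=\varepsilon vv^T$, $Z_p=p\,e_pe_p^T$, and all other $Z_i=0$. Let $\Lambda$ vanish except for the trailing block
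$$-\frac25\begin{pmatrix}0&4&3\\4&0&0\\3&0&0\end{pmatrix}.$$
This block has eigenvalues $-2,0,2$, and $\Lambda v=-2v$. Also $M_{p-1}=I$ and $M_p=0$. Hence all $M_i\succeq0$ and $M_iZ_i=0$, so the pair is optimal.

Every optimal multiplier must satisfy $M_p=0$ and $M_{p-2}v=0$. The first equation makes the diagonal of $\Lambda$ zero. The second is then a nonsingular linear system for the three off-diagonal entries of the trailing block. So every optimal multiplier has $M_{p-1}=I$. By the continuity property, $M_{p-1}\succ0$ for all nearby Hessians. This forces $Z_{p-1}=0$, and $H^\circ$ is singular by Lemma 1(a). Q.E.D.

Table 1 combines Propositions 1 and 3 for the two usual choices of SPSA exponents.

**Table 1:** Behavior for Quadratic $L$, Almost Every $H$ in Each Neighborhood, and Almost Every Run in $\mathcal B$

| Hessian near | $\alpha=1,\ \gamma=1/6$ | $\alpha=0.602,\ \gamma=0.101$ |
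|---|---|---|
| Case (a) | $H_\infty$ random; $\theta_k\to\theta^*$ | $H_k\to H^\circ$; $\theta_k\to\theta^*$ |
| Case (b) | $H_\infty$ random; $\theta_k\to\theta^*$ | $H_k\to H^\circ$; $\theta_k$ unbounded |

## 4 CONCLUDING REMARKS

Bernoulli second differences leave the diagonal of the Hessian undetermined apart from its sum. For generic quadratic losses and bounded square-root iterates, the triangular recursion nevertheless settles on a diagonal. It is random when $\sum\bar a_k^2/c_k^4$ converges and is given by program (2) when the series diverges. In the second case the estimate can fit every noise-free second difference in the limit and still make the Newton iteration unbounded on a nearly spherical loss.

Two cases remain open. Hessians in the exceptional null set, which may include structured matrices, are covered only under the stronger boundedness condition of Proposition 2. The behavior of $\theta_k$ is also not determined here when $2\alpha-4\gamma=1$ and $H^\circ$ is singular.
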